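# The Convergence Rate of Multi-view Metric Learning Depends on the Parity of Its Inner Loop

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the alternating algorithm for multi-view metric learning, which updates a predictor exactly and then takes $m$ gradient steps on the metric, and ask how $m$ should be chosen. The problem is jointly convex, and with $m=1$ and a small step size the algorithm converges linearly. We prove that with any $m\ge2$ and any constant step size it fails to converge to the optimal metric from almost every initialization. This happens on every dataset with a nonzero solution. Decreasing step sizes restore convergence, and we determine the best rate that a non-increasing schedule can achieve. After $k$ alternations it is $k^{-m/(m-1)}$ for odd $m\ge3$, and $k^{-1}$ up to logarithms for even $m$.

## 1 Introduction

In this paper we examine the optimization algorithm behind multi-view metric learning (MVML), introduced by Huusari, Kadri and Capponi [8]. MVML learns a predictor together with a block matrix that holds within-view and between-view metrics. It alternates between a closed-form update of the predictor and gradient descent on the metric. The number of steps in the inner loop is left open in [8]. Since the objective is jointly convex and the steps preserve positive definiteness, one would expect this number to affect only the running time.

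Existing theory supports that expectation under smoothness assumptions. Block gradient methods converge linearly on strongly convex functions with Lipschitz gradients [4], and convergence is robust to the order of the blocks [13] and to inexact inner solves [7]. In metric and kernel learning, smoothness fails at singular matrices. The usual remedy is a barrier term [3], with which Ciliberto et al. [6] obtain convergence for exact block updates and for single first-order steps. Another remedy is to eliminate the predictor, which leaves a smooth function; we refer to [12] for a review. These results do not cover several inner steps without a barrier. On the negative side, Bolte and Pauwels [5] construct a smooth convex function and a starting point for which exact alternating minimization has non-convergent iterates. We find failure from almost every starting point, on every nontrivial instance of an existing learning problem.

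Our contributions are the following: 1) we show that with two or more inner steps no constant step size works; 2) we prove a lower bound on the error for every non-increasing step-size schedule, with an exponent that depends on the parity of the number of steps; and 3) we give schedules that attain these exponents.

## 2 Preliminaries

We first recall the algorithm and put it in a normalized form. We then describe the solution it is meant to find.

### 2.1 The MVML algorithm

Let $\mathbf K_1,\dots,\mathbf K_v$ be the Gram matrices of $n$ examples in $v$ views, and let $y\in\mathbb R^n$ be the outputs. The view weights $w$ are fixed, as in the experiments of [8]. Put $\Phi=[w_1\mathbf K_1,\dots,w_v\mathbf K_v]\in\mathbb R^{n\times N}$. MVML minimizes
$$|y-\Phi g|^2+\lambda\, g^\top A^{-1}g+\eta\|A\|_F^2,\qquad g\in\mathbb R^N,\ A\succ0, \tag{1}$$
where $\lambda,\eta>0$. Its gradient step on the metric is
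$$A\leftarrow(1-2\mu\eta)A+\mu\lambda A^{-1}gg^\top A^{-1},\qquad 0<\mu\eta<\tfrac12. \tag{2}$$
The Nyström version has the same form with another $\Phi$. **We assume only that $N\ge2$ and $\Phi^\top y\ne0$.** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm.

Replacing $(\Phi,y,g)$ by $(\Phi/\sqrt\lambda,\ y/\sqrt{2\eta},\ g\sqrt{\lambda/(2\eta)})$ reduces us to $\lambda=1$ and $\eta=\frac12$, with step size $\varepsilon=2\mu\eta\in(0,1)$. The best predictor for a given metric is then
$$g(A)=A\,x(A),\qquad x(A)=\Phi^\top(I+\Phi A\Phi^\top)^{-1}y .$$

**Definition 1** (sweep). Let $\rho=1-\varepsilon$. A sweep with $m$ inner steps maps $A\succ0$ to $A^+=B_m$, where $g=g(A)$, $B_0=A$ and
$$x_j=B_j^{-1}g,\qquad B_{j+1}=\rho B_j+\varepsilon x_jx_j^\top\qquad(0\le j<m). \tag{3}$$

The algorithm produces $A_0,A_1,\dots$, using step size $\varepsilon_k$ in the sweep from $A_k$ to $A_{k+1}$.

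### 2.2 The optimal metric

Minimizing (1) over $g$ leaves
$$J(A)=f(A)+\tfrac12\|A\|_F^2,\qquad f(A)=y^\top(I+\Phi A\Phi^\top)^{-1}y,$$
which is defined for all $A\succeq0$. Let $M(A)=\Phi^\top(I+\Phi A\Phi^\top)^{-1}\Phi$, so that $0\preceq M(A)\preceq\Phi^\top\Phi$. With $q=(A'-A)x(A)$, the resolvent identity gives
$$x(A')=x(A)-M(A')q,\qquad f(A')=f(A)-x(A)^\top q+q^\top M(A')q. \tag{4}$$

By monotonicity there is a unique $s>0$ for which $e=(I+s\Phi^\top\Phi)^{-1}\Phi^\top y$ satisfies $|e|^2=s$. Then $A^*=ee^\top$ has $x(A^*)=e$. Replacing $(A,\Phi,y,g)$ by $(A/s,\sqrt s\,\Phi,y/s,g/s^{3/2})$ preserves (3), so we may assume $|e|=1$, and then $g(A^*)=e$. With $z=Ae-e$, (4) yields
$$x(A)=e-M(A)z,\qquad J(A)-J(A^*)=z^\top M(A)z+\tfrac12\|A-A^*\|_F^2. \tag{5}$$
Thus $A^*$ is the unique optimal metric, and the objective gap is of the order of $\|A-A^*\|^2$. Closed forms of this kind are known in output kernel learning [9]. What matters here is that $A^*$ is singular, while (2) inverts the metric.

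## 3 The Number of Inner Steps

We now give the rates, after a small example that explains where they come from. For $m\ge2$ define
$$p=\begin{cases}m/(m-1)&\text{if $m$ is odd,}\\ 1&\text{if $m$ is even.}\end{cases} \tag{6}$$

### 3.1 Illustration

The following calculation is heuristic and is not used in the proofs. Take $\Phi=(1,0)$, $y=2$ and $A=\left(\begin{smallmatrix}1&b\\ b&\theta\end{smallmatrix}\right)$, so that the optimum is at $b=\theta=0$. Linearize in $b$ and let $\varepsilon$ be small, with $h=\varepsilon/\theta$ fixed. A sweep multiplies $\theta$ by $\rho^m$, and multiplies $b$ by approximately
$$1-\varepsilon\sum_{j=0}^{m-1}(1-h)^j .$$
For $m=1$ this does not involve $h$. For even $m$ the sum is negative once $h>2$, so stability needs $\theta\gtrsim\varepsilon$. For odd $m$ the sum is always positive, and instability comes only from overshooting, when $\varepsilon h^{m-1}$ is of order one. Stability then needs only $\theta\gtrsim\varepsilon^{m/(m-1)}$. Halving $\theta$ takes about $1/\varepsilon$ sweeps, which suggests the rate $k^{-p}$.

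The sign of such a truncated geometric series is also what distinguishes odd from even polynomial preconditioners in the work of Adams [1].

### 3.2 Lower bounds

**Theorem 1.** *Let $m\ge2$. There is $c>0$, depending only on $\Phi,y,m$, with the following property. For every non-increasing sequence $(\varepsilon_k)$ in $(0,1)$ and Lebesgue-almost every $A_0\succ0$:*

1. *if $\lim\varepsilon_k>0$, then $A_k$ does not converge to $A^*$;*
2. *if $\varepsilon_k\equiv\varepsilon\le c$, then $\limsup\|A_k-A^*\|\ge c\,\varepsilon^p$;*
3. *in all cases, $\limsup k^p\|A_k-A^*\|\ge c$;*
4. *if $\varepsilon_k\equiv\varepsilon\le\frac13$, then either $(A_k)$ is unbounded or $g(A_k)$ does not converge to $g(A^*)$.*

The proof is in Appendix A.2. By (5), the first three statements carry over to the objective gap, with exponent $2p$. An exceptional set is unavoidable: if $A_0e=e$, then every $x_j$ equals $e$ and constant steps converge linearly.

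Showing that an unstable point attracts only a null set is a familiar strategy [2, 10, 11], and we borrow the classical invariant-cone argument from stable manifold theory. Those theorems do not apply directly, since the sweep has no derivative at $A^*$ and the small eigenvalues of $A_k$ could have very different sizes. We first prove that too fast a convergence would force these eigenvalues to be comparable. Only then can two trajectories be compared.

### 3.3 Step sizes that attain the bounds

For $m\ge2$, let $\phi(s)=s^p$ if $m$ is odd and $\phi(s)=s/\log^2s$ if $m$ is even. Consider the schedule
$$\varepsilon_k=1-\left(\frac{\phi(k+k_0)}{\phi(k+k_0+1)}\right)^{1/m}. \tag{7}$$
For large $k_0$ it is positive and decreasing, and of order $1/(k+k_0)$.

**Theorem 2.**

1. *If $m=1$ and $\varepsilon_k\equiv\varepsilon\le(1+\|\Phi\|^4|y|^2)^{-1}$, then $\|A_k-A^*\|_F\le(1-\varepsilon)^k\|A_0-A^*\|_F$.*
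2. *Let $m\ge2$ and fix a compact set of positive definite matrices. For all large $k_0$, the schedule (7) gives $\|A_k-A^*\|=O(1/\phi(k))$ for every $A_0$ in this set.*

The proof is in Appendix A.3. Its first part is the standard analysis of gradient descent on the reduced function $J$ (compare [12]). Together the theorems give the following best rates, where $\sim$ indicates a gap of $\log^2k$ between the two bounds.

| Inner steps $m$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| Error in the metric | geometric | $\sim k^{-1}$ | $k^{-3/2}$ | $\sim k^{-1}$ | $k^{-5/4}$ | $\sim k^{-1}$ | $k^{-7/6}$ |

## 4 Conclusion

We have determined the optimal convergence exponent of MVML for each length of its inner loop. A single step is the only length that gives linear convergence from generic starting points, and every odd length has a better exponent than every even one.

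The results are asymptotic and concern exact arithmetic, fixed view weights and step sizes chosen in advance. They do not decide what happens from one particular starting point, such as the identity. It remains open to find the exact logarithmic factor for even $m$, and to treat non-monotone schedules, line searches and the block-sparse variant of [8].

## A Appendix

Unless stated otherwise, $m\ge2$, the index $j$ ranges over $0,\dots,m-1$, and the constants in $K$, $O(\cdot)$ and $\asymp$ depend only on $\Phi,y,m$. We often drop the sweep index $k$, and mark quantities evaluated at $A^+$ by a superscript $+$. Put
$$P=I-ee^\top,\qquad C=PAP,\qquad \pi_k=\prod_{i<k}(1-\varepsilon_i)^m .$$
From (3) we have
$$B_j=\rho^jA+\varepsilon\sum_{i<j}\rho^{j-1-i}x_ix_i^\top\qquad(j\le m), \tag{8}$$
$$B_{j+1}(x_{j+1}-x_j)=\varepsilon\,(g-|x_j|^2x_j)\qquad(j\le m-2). \tag{9}$$
By (8), $A_k/\pi_k$ is non-decreasing in the positive semidefinite order.

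The vector $e$ lies in the range of $\Phi^\top$, so $e^\top M(A^*)e>0$. Hence $G=M(A^*)+P$ is positive definite. Let $\kappa=1/(e^\top G^{-1}e)>0$.

### A.1 One sweep near the optimum

For $A\succ0$ near $A^*$, let $\ell=1+\sigma$ be its largest eigenvalue, $u$ the corresponding unit eigenvector near $e$, and $\Theta$ the restriction of $A$ to $u^\perp$. The Courant–Fischer theorem gives $\|\Theta\|\le\|C\|$. Write
$$x(A)=tu+\xi\quad(\xi\perp u),\qquad E=f(A)+\tfrac12\ell^2-J(A^*).$$

**Lemma 1.** *If $\|A-A^*\|\le\delta$ with $\delta$ small, then*
$$|u-e|=O(|z|),\qquad E\asymp|z|^2\asymp\sigma^2+|\xi|^2,\qquad t=1-\kappa\sigma+O(|\xi|+\delta|\sigma|).$$

*Proof.* Let $e'=e-\langle e,u\rangle u$. The orthogonal decomposition $z=\sigma\langle e,u\rangle u-(I-\Theta)e'$ gives $|z|^2\asymp\sigma^2+|e'|^2$, hence $|u-e|=O(|z|)$, and
$$e^\top z=\sigma+O(\delta|z|),\qquad Pz=u-e+O(\delta|z|).$$
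By (4), $E=z^\top M(A)z+\frac12\sigma^2+e'^\top(\ell I-\Theta)e'\asymp|z|^2$.

By (5), $(t-1)u+(u-e)+\xi=-M(A)z$. So $t-1$ and $\xi$ are $O(|z|)$, and
$$Gz=(1-t)e-\xi+O(\delta|z|).$$
Multiplying by $\kappa e^\top G^{-1}$ gives $1-t=\kappa\sigma+O(|\xi|+\delta|z|)$. Substituting this back gives $|z|=O(|\sigma|+|\xi|)$, and the claims follow. $\square$

The next lemma makes no assumption on the condition number of $\Theta$.

**Lemma 2.** *Suppose that $\varepsilon$, $\|A-A^*\|$, $\|C\|/\varepsilon$ and all $|x_j-e|$ are at most $\delta$, with $\delta$ small. Let $\Delta=(I-uu^\top)A^+u$. There is a symmetric operator $R$ on $u^\perp$ such that*
$$\Delta=(-1)^{m-1}R\xi,\qquad \tfrac12\varepsilon^m\Theta^{1-m}\preceq R\preceq2\varepsilon^m\Theta^{1-m}. \tag{10}$$
*Moreover,*
$$|x_j-e|\le K(|z|+|\Delta|/\varepsilon), \tag{11}$$
$$(\sigma^+)^2-\sigma^2\le-2m(1+\kappa)\varepsilon\sigma^2+K\varepsilon|\xi|^2+K\delta|\Delta|^2, \tag{12}$$
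$$\tfrac14|\Delta|^2-K\varepsilon|z|^2\ \le\ E^+-E+2t\langle\xi,\Delta\rangle\ \le\ K|\Delta|^2+K\varepsilon|z|^2. \tag{13}$$

*Proof.* Write $x_j=t_ju+\xi_j$ with $\xi_j\perp u$, so that $t_0=t$ and $\xi_0=\xi$. By (8), the equation $B_jx_j=g$ reads
$$\rho^jAx_j+\varepsilon\sum_{i<j}\rho^{j-1-i}\langle x_i,x_j\rangle x_i=Ax_0. \tag{14}$$
Regard the numbers $\langle x_i,x_j\rangle=1+O(\delta)$ as fixed coefficients. Then (14) decouples in an eigenbasis of $A$. Along an eigenvector of $\Theta$ with eigenvalue $\theta$, the coordinate of $\xi_j$ is $\varphi_j$ times that of $\xi$, where
$$\varphi_0=1,\qquad\rho^j\varphi_j=1-\frac\varepsilon\theta\sum_{i<j}\rho^{j-1-i}\langle x_i,x_j\rangle\varphi_i .$$
Since $\varepsilon/\theta\ge1/\delta$, induction gives $\varphi_j=(-\varepsilon/\theta)^j(1+O(\delta))$.

Now $\Delta=\varepsilon\sum_j\rho^{m-1-j}t_j\xi_j$, and the last term dominates in each coordinate. This proves (10) and shows that $X=\max_j|\xi_j|\le K|\Delta|/\varepsilon$. Note also that $A^+-A$ and $\Delta$ are $O(\varepsilon\delta)$.

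The $u$-coordinate of (14) is
$$t_j\Big(\ell+\varepsilon\sum_{i<j}\rho^{j-1-i}(t_i^2-\ell)\Big)=\ell t+O(\varepsilon X^2).$$
As $t^2-\ell=O(|z|)$, induction gives $t_j=t+O(\varepsilon|z|+\varepsilon X^2)$. With Lemma 1 this proves (11). It also gives
$$D:=u^\top(A^+-A)u=\varepsilon\sum_j\rho^{m-1-j}(t_j^2-\ell)=-m(1+2\kappa)\varepsilon\sigma+O(\varepsilon\delta|\sigma|+\varepsilon|\xi|+|\Delta|^2).$$
Let $\Theta'$ be the compression of $A^+$ to $u^\perp$. Taking a Schur complement gives $\sigma^+=\sigma+D+\chi$, where
$$\chi=\Delta^\top(\ell^+I-\Theta')^{-1}\Delta=(1+O(\delta))|\Delta|^2 .$$
Squaring, and using $K|\sigma||\xi|\le m\kappa\sigma^2+K'|\xi|^2$, proves (12).

Finally, apply (4) with $q=(A^+-A)x_0=O(|\Delta|+\varepsilon|z|)$:
$$E^+-E+2t\langle\xi,\Delta\rangle=\ell\chi+q^\top M(A^+)q+\tfrac12(D+\chi)^2+(\ell-t^2)D-\xi^\top(A^+-A)\xi .$$
The second and third terms are nonnegative and $O(|\Delta|^2+\varepsilon|z|^2)$. The last two are $O(\varepsilon|z|^2+\delta|\Delta|^2)$. This proves (13). $\square$

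**Lemma 3.** *If $\|A-A^*\|\le\beta$ and $\|C^+\|\le\beta^2\varepsilon\rho^m$ with $\beta$ small, then $\|B_j-A^*\|+|x_j-e|=O(\beta)$.*

*Proof.* By (8), $|Px_j|\le\beta$. Also $g=e+O(\beta)$. If $B_j=A^*+O(\beta)$, the equation $e^\top B_jx_j=e^\top g$ gives $e^\top x_j=1+O(\beta)$. Then $B_{j+1}=A^*+O(\beta)$, and we conclude by induction. $\square$

### A.2 Proof of Theorem 1

Fix a non-increasing schedule. The main task is to show that, for a small $c_0=c_0(\Phi,y,m)$, only a null set of starting points can satisfy
$$\varepsilon_k\le c_0,\qquad\|A_k-A^*\|\le c_0,\qquad\|C_k\|\le c_0\varepsilon_k^p\qquad\text{for all large }k. \tag{15}$$
Put $\gamma=\varepsilon^m/\|C\|^{m-1}$. Under (15), $\gamma\ge\varepsilon/c_0$, and for odd $m$ we have the stronger bound $\gamma\ge1/c_0$.

#### The shape of a fast trajectory

**Lemma 4.** *Under (15), $\pi_k\to0$ and $\pi_k/\varepsilon_k$ is bounded. There is a positive definite operator $\Gamma$ on $e^\perp$ such that, in sweep $k$ as $k\to\infty$,*
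$$x_j\to e,\qquad B_j=A^*+\rho^j\pi_k(\Gamma+o(1)).$$

*Proof.* For large $k$ we have $\pi_k\lambda_{\min}(A_0)\le\|C_k\|\le\varepsilon_k$. This rules out $\sum\varepsilon_k<\infty$, so $\sum\varepsilon_k=\infty$ and $\pi_k\to0$.

Since $\|C_{k+1}\|\le c_0\varepsilon_k$, Lemma 3 shows that Lemma 2 applies with $\delta=O(\sqrt{c_0})$. In particular $R\succeq\frac\gamma2I$. For even $m$ this gives $-2t\langle\xi,\Delta\rangle\ge\varepsilon|\xi|^2/(2c_0)$. For odd $m$ it gives $|\xi|\le2c_0|\Delta|$. In both cases (13) yields
$$E^+-E\ge\tfrac18|\Delta|^2+\frac{\varepsilon}{2c_0}|\xi|^2-K\varepsilon|z|^2 .$$

Let $V_\tau=\sigma^2-\tau E$. Choose $\tau_0$ small and then $c_0$ small. By (12), there is $\alpha>0$ such that for both $\tau=\tau_0$ and $\tau=2\tau_0$,
$$V_\tau^+-V_\tau\le-2m\varepsilon\sigma^2-\alpha(\varepsilon|z|^2+|\Delta|^2).$$
Both sequences are bounded, so $\sum\varepsilon_k|z_k|^2<\infty$ and $\liminf|z_k|=0$. They therefore eventually decrease to zero, and in particular are nonnegative.

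It follows that $V=V_{\tau_0}$ satisfies $\tau_0E\le V\le\sigma^2$. Hence $V\asymp|z|^2$ and
$$V^+\le\rho^{2m}V-\alpha(\varepsilon|z|^2+|\Delta|^2).$$
Thus $V_k/\pi_k^2$ is eventually non-increasing, and
$$\sum_k\frac{\varepsilon_k|z_k|^2+|\Delta_k|^2}{\pi_k^2}<\infty. \tag{16}$$
As $\sum\varepsilon_k=\infty$, the limit of $V_k/\pi_k^2$ is zero. So $z_k$ and $\Delta_k$ are $o(\pi_k)$.

By (11) and the boundedness of $\pi_k/\varepsilon_k$, we get $x_j\to e$ and $\varepsilon_k|x_j-e|=o(\pi_k)$. Then (8) gives $B_je-e=o(\pi_k)$. Likewise, (11) and (16) give
$$\sum_k\frac{\varepsilon_k\max_j|Px_j|^2}{\pi_k}<\infty .$$
By (8), $C_k/\pi_k$ increases to a finite limit $\Gamma\succeq C_0$, and $PB_jP=\rho^jC_k+o(\pi_k)$. $\square$

#### A criterion for null sets

For a vector $\nu$ and a symmetric matrix $Z$, define
$$[\nu]=e\nu^\top+\nu e^\top,\qquad\zeta(Z)=PGZe,\qquad\omega(Z)=Z-[PZe].$$
Let $G_\perp$ be the compression of $G$ to $e^\perp$, and put $|\nu|_*=|G_\perp^{-1/2}\nu|$ on that space. For $\nu\perp e$ we have $\zeta([\nu])=G_\perp\nu$ and $\omega([\nu])=0$. So $(\zeta,\omega)$ are linear coordinates on the symmetric matrices. On the cone
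$$\mathcal K=\{Z:\ \|\omega(Z)\|\le|\zeta(Z)|_*\}$$
we have $\|Z\|\le K|\zeta(Z)|_*$.

Consider two sweeps with the same step size, started at $A$ and $\tilde A$, and let $Z=A-\tilde A$. We say that they *separate* if $Z\in\mathcal K$ implies both $Z^+\in\mathcal K$ and $|\zeta(Z^+)|_*\ge|\zeta(Z)|_*$.

**Lemma 5.** *Suppose all trajectories from a set $\mathcal N$ converge to $A^*$, and any two of them separate at every index $k\ge k_1$. Then $\mathcal N$ is null.*

*Proof.* If $Z_{k_1}\in\mathcal K$, then $|\zeta(Z_k)|_*$ is non-decreasing and tends to zero, so $Z_{k_1}=0$. Hence, on the set of iterates $A_{k_1}$, the coordinate $\zeta$ is a Lipschitz function of $\omega$. This set lies in a graph of codimension $N-1\ge1$ and is null.

It remains to show that the preimage of a null set under a sweep is null. The sweep is real analytic on the positive definite cone. At $A=rI$, the derivative of $g$ is $Z\mapsto(I+r\Phi^\top\Phi)^{-1}Zx(A)$. As $r\to\infty$, both $g$ and this derivative stay bounded, while $B_j^{-1}\to0$. So the $x_j$ and their derivatives tend to zero, and the derivative of the sweep tends to $\rho^m\,\mathrm{Id}$. Its Jacobian determinant therefore vanishes only on a null set, off which the sweep is a local diffeomorphism. $\square$

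We write $dx_j=x_j-\tilde x_j$, and similarly $dg$ and $dB_j$, and abbreviate $\zeta=\zeta(Z)$. Suppose that in both sweeps all $\|B_j-A^*\|$ and $|x_j-e|$ are $O(\beta)$. By (4), $dx_0=-M(A)Z\tilde x_0$ and $dg=Z\tilde x_0+A\,dx_0$. Therefore
$$|dx_0|+|dg|=O(\|Z\|),\qquad P(dg-dx_0)=\zeta+O(\beta\|Z\|). \tag{17}$$
Subtracting the two copies of (9) gives, for $j\le m-2$,
$$B_{j+1}(dx_{j+1}-dx_j)=\varepsilon\big(dg-(I+2ee^\top+O(\beta))\,dx_j\big)-dB_{j+1}(\tilde x_{j+1}-\tilde x_j). \tag{18}$$

#### Fast trajectories separate

Write $\pi=\pi_k$. Call sweep $k$ *$(\Lambda,\beta)$-regular* if the inequalities in (15) hold at $k$ and
$$\pi\le\min(\beta,\Lambda\varepsilon),\quad \tfrac\pi\Lambda P\preceq C\preceq\Lambda\pi P,\quad|x_j-e|\le\beta,\quad\|B_j-A^*-\rho^jC\|\le\beta\pi .$$

**Lemma 6.** *If $c_0$ is small, then for every $\Lambda\ge1$ there is $\beta>0$ such that any two $(\Lambda,\beta)$-regular sweeps of the same index separate.*

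*Proof.* Constants in $O_\Lambda$ and $K_\Lambda$ may depend on $\Lambda$. Put $h=\varepsilon/\pi\ge1/\Lambda$, and let $C^{-1}$ be the inverse on $e^\perp$, extended by zero. Regularity gives
$$\varepsilon B_j^{-1}=\varepsilon\rho^{-j}C^{-1}+O_\Lambda(\beta h)=O_\Lambda(h). \tag{19}$$
It also gives $\tilde z=O(\beta\pi)$, so $\tilde x_0-e$ and $\tilde g-e$ are $O(\beta\pi)$. Induction in (9), together with $|\tilde x_j-e|\le\beta$, yields
$$|\tilde x_{j+1}-\tilde x_j|=O_\Lambda\big(\beta\min(1,\pi h^{j+1})\big). \tag{20}$$

Let $Q_j=\prod_{i=1}^j(I-\varepsilon\rho^{-i}C^{-1})$ on $e^\perp$. We claim that
$$dx_j=dx_0+\zeta-Q_j\zeta+O_\Lambda(\beta h^j\|Z\|). \tag{21}$$
This is trivial for $j=0$. Suppose it holds up to $j\le m-2$. Then $|dx_i|=O_\Lambda(h^j\|Z\|)$ for $i\le j$, and (8) gives $\|dB_{j+1}\|=O_\Lambda((1+\varepsilon h^j)\|Z\|)$.

Multiply (18) by $B_{j+1}^{-1}$. By (19) and (20), its last term contributes at most
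$$K_\Lambda\pi^{-1}(1+\varepsilon h^j)\,\beta\min(1,\pi h^{j+1})\|Z\|\le2K_\Lambda\beta h^{j+1}\|Z\|.$$
By (17), (19) and (21), the other term contributes $\varepsilon\rho^{-j-1}C^{-1}Q_j\zeta$, up to an error of the same order. This proves (21) for $j+1$.

Define $\hat R=(-1)^{m-1}\varepsilon\sum_j\rho^{m-1-j}Q_j$. All eigenvalues of $\varepsilon C^{-1}$ on $e^\perp$ are at least $1/c_0$, so the leading term dominates and $\hat R\succeq\frac\gamma2I$. Insert (21) in (8), and use $\varepsilon\le c_0\gamma$ and $\varepsilon h^{m-1}\le\Lambda^{m-1}\gamma$. We obtain
$$Z^+=Z+(-1)^m[\hat R\zeta]+Y,\qquad\|Y\|\le(Kc_0+K_\Lambda\beta)\,\gamma\|Z\|.$$
Here $K$ is independent of $\Lambda$, because it comes only from $(\rho^m-1)Z$ and the terms $dx_0+\zeta$. Consequently
$$\zeta(Z^+)=(I+(-1)^mG_\perp\hat R)\zeta+\zeta(Y),\qquad\omega(Z^+)=\omega(Z)+\omega(Y).$$

The operator $G_\perp\hat R$ is self-adjoint for $|\cdot|_*$, with eigenvalues at least $\gamma/2$ because $G_\perp\succeq I$. So $I+(-1)^mG_\perp\hat R$ expands this norm by at least $1+\gamma/4$. For odd $m$ this uses $\gamma\ge1/c_0\ge8$.

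Choose $c_0$ and then $\beta$ small enough that, for $Z\in\mathcal K$, both $|\zeta(Y)|_*$ and $\|\omega(Y)\|$ are at most $\gamma|\zeta|_*/8$. Then
$$|\zeta(Z^+)|_*\ge(1+\gamma/8)|\zeta|_*\ge\|\omega(Z^+)\|.\qquad\square$$

By Lemma 4, a trajectory satisfying (15) converges to $A^*$. For some integers $\Lambda$ and $k_1$, it is also $(\Lambda,\beta(\Lambda))$-regular at every $k\ge k_1$. Lemmas 5 and 6, and a countable union over $(\Lambda,k_1)$, show that **(15) holds only on a null set**.

#### Proof of the four statements

*Statement 1.* Here constants may also depend on the schedule, whose steps lie in a compact subinterval of $(0,1)$. If $A_k\to A^*$, Lemma 3 gives $B_j\to A^*$ and $x_j\to e$. By Lemma 5 and a countable union, it suffices to show that two sweeps separate when all these errors are at most a small $\beta$.

Let $Z\in\mathcal K$ and $\Sigma=\|Z\|+\max_j|dx_j|$. Equation (18) becomes
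$$ee^\top(dx_{j+1}-dx_j)=\varepsilon\big(dg-(I+2ee^\top)dx_j\big)+O(\beta\Sigma)\qquad(j\le m-2).$$
Applying $P$ gives $P(dg-dx_j)=O(\beta\Sigma)$ for $j\le m-2$. Since $m\ge2$, this includes $j=0$, so $\zeta=O(\beta\Sigma)$ by (17). The cone condition then makes $Z$, $dg$ and $dx_0$ all $O(\beta\Sigma)$. The same follows for $P\,dx_j$ with $j\le m-2$, and, by induction on the $e$-component, for every $e^\top dx_j$.

Thus the remaining component $\nu=P\,dx_{m-1}$ has norm $(1+O(\beta))\Sigma$, and $Z^+=\varepsilon[\nu]+O(\beta\Sigma)$. For small $\beta$ the sweeps separate.

*Statement 2.* Take $c=3^{-m}c_0$. If the claimed inequality fails, then (15) holds.

*Statement 3.* By Statement 1 we may assume $\varepsilon_k\to0$. Suppose $\|A_k-A^*\|\le ck^{-p}$ for all large $k$, and put $k'=k+\lceil1/\varepsilon_k\rceil$. Monotonicity of the steps gives $\pi_{k'}/\pi_k\ge3^{-m}$ for large $k$. Hence
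$$\|C_k\|\le3^m\|C_{k'}\|\le c_0(k')^{-p}\le c_0\varepsilon_k^p,$$
and again (15) holds.

*Statement 4.* Suppose $(A_k)$ is bounded and $g(A_k)\to e$. We show that $A_k\to A^*$, so that Statement 1 applies.

Since $x(A)=\Phi^\top(y-\Phi g(A))$, we have $x(A_k)\to e$, and hence $A_ke\to e$. The $x_j$ are bounded by (8). Any subsequential limit of the sweeps satisfies (8), with $B_j\succeq0$, $B_jx_j=e$ and $B_0e=B_me=e$.

In such a limit put $a_j=e^\top B_je$ and $b_j=e^\top x_j=x_j^\top B_jx_j$. Cauchy–Schwarz gives $a_jb_j\ge1$, so
$$a_{j+1}=\rho a_j+\varepsilon b_j^2\ge\rho a_j+\varepsilon a_j^{-2}.$$
For $\varepsilon\le\frac13$, the right side is strictly increasing on $[1,\infty)$ and fixes $1$. As $a_0=a_m=1$, all $a_j$ and $b_j$ equal $1$. Then $(x_j-e)^\top B_j(x_j-e)=0$, so $B_je=e$. The identity $B_{j+1}e=\rho e+\varepsilon x_j$ now gives $x_j=e$.

Therefore $x_j\to e$ along the whole sequence, and $A_{k+1}-A^*=\rho^m(A_k-A^*)+o(1)$. This implies $A_k\to A^*$. $\square$

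### A.3 Proof of Theorem 2

#### One inner step

For $m=1$ the sweep is $A\mapsto(1-\varepsilon)A-\varepsilon\nabla f(A)$. By (4) and $|x(A)|\le\|\Phi\||y|$, the Hessian of $f$ has eigenvalues in $[0,2\|\Phi\|^4|y|^2]$. Under the stated bound on $\varepsilon$, the sweep is a $(1-\varepsilon)$-contraction of the positive semidefinite cone in Frobenius norm. It fixes $A^*$, which proves the first statement.

#### The initial phase, and even $m$

From now on constants may depend on the compact set, but not on $k$ or $k_0$. Constants $K_L$ may also depend on a parameter $L\ge1$. The schedule (7) has $\pi_k=\phi(k_0)/\phi(k+k_0)$, so we must prove $\|A_k-A^*\|=O(\pi_k)$.

Put $h_k=\varepsilon_k/\pi_k$ and $r=2\|A_0-A^*\|_F$. Since $A_k\succeq\pi_kA_0$, we have $\|\varepsilon B_j^{-1}\|\le Kh$. If $\|A-A^*\|_F\le r$, then $|x_0-e|+|g-e|\le K|z|$, and (9) gives
$$|x_{j+1}-x_j|\le Kh\big(|z|+|x_j-e|+|x_j-e|^3\big). \tag{22}$$
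If also $h\le L$, induction gives $|x_j-x_0|\le K_Lh|z|$. So $A^+$ is within $K_L\varepsilon h|z|$ of $\rho^mA+(1-\rho^m)x_0x_0^\top$. This last matrix is a one-step sweep with step size $1-\rho^m$. For large $k_0$, the first statement therefore gives
$$\|A_k-A^*\|_F\le\frac r2\,\pi_k\exp\Big(K_L\sum_{i<k}\varepsilon_ih_i\Big), \tag{23}$$
provided $h_i\le L$ and $\|A_i-A^*\|_F\le r$ for all $i<k$.

For even $m$ we have $h_k\asymp\log^2k_0/(k_0\log^2(k+k_0))$. Thus $h_k\le K/k_0$ and $\sum_k\varepsilon_kh_k\le K(\log k_0)/k_0$. With $L=1$ and $k_0$ large, induction in (23) gives $\|A_k-A^*\|_F\le r\pi_k$ for all $k$, as required.

#### Odd $m$

Now $h_k\asymp k_0^{-p}(k+k_0)^{p-1}$, so
$$\sum_{i<k}\varepsilon_ih_i\le Kh_k,\qquad\varepsilon_kh_k^{m-1}\le Kk_0^{-m}. \tag{24}$$
Let $T_L$ be the first index with $h_k\ge L$. Then $h_k\le KL$ for $k\le T_L$. For each such $k$, either the exponential in (23) is at most $2$, or $h_k\ge1/K_L$ and hence $\pi_k\le K_L/k_0$. For large $k_0$, the right side of (23) is at most $r$ in both cases. By induction,
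$$\|A_k-A^*\|\le K_L\pi_k\quad(k\le T_L),\qquad|x_j-e|\le K_L\pi_k\quad(k<T_L).$$

By (8),
$$\|C_{k+1}\|/\pi_{k+1}\le\|C_k\|/\pi_k+K\varepsilon_k\max_j|x_j-e|^2/\pi_k. \tag{25}$$
We have $\varepsilon_k\pi_k\le\pi_k-\pi_{k+1}$. So the increments in (25) before $T_1$ sum to a constant independent of $L$. Those between $T_1$ and $T_L$ sum to at most $K_L\pi_{T_1}\le K_L/k_0$. Hence there is a constant $\Lambda$, independent of $L$, such that $\|C_{T_L}\|\le\Lambda\pi_{T_L}$ once $k_0$ is large.

For the remaining sweeps, let $V=\sigma^2+\tau E$. We choose, in this order, $\tau$ small, $\delta$ small, $L$ large and $k_0$ large. We prove by induction on $k\ge T_L$ that
$$V_k/\pi_k^2\le V_{T_L}/\pi_{T_L}^2\le K_L,\qquad\|C_k\|\le2\Lambda\pi_k. \tag{26}$$

Assume (26) up to index $k$. Lemma 1 gives $\|A-A^*\|\le K_L\pi$. We have $h\ge L/K\ge1$, so $\pi\le\varepsilon\le K/k_0$. Induction on $j$ in (22), with (24), gives
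$$|x_j-e|\le K_L\pi h^j\le K_Lk_0^{-m}.$$
Also $\|C\|/\varepsilon\le2\Lambda K/L\le\delta$. Hence Lemma 2 applies, and $A^+$ remains in the range of Lemma 1.

Since $\Theta\succeq\pi\lambda_{\min}(A_0)I$, (10) and (24) give $\frac{\varepsilon}{2\delta}I\preceq R\preceq Kk_0^{-m}I$. Because $m$ is odd, $W=\langle\xi,\Delta\rangle$ equals $\langle\xi,R\xi\rangle$. Therefore
$$\varepsilon|\xi|^2\le2\delta W,\qquad|\Delta|^2\le Kk_0^{-m}W .$$
By (12) and the upper bound in (13),
$$V^+-V\le-2m(1+\kappa)\varepsilon\sigma^2+K\tau\varepsilon|z|^2-(\tau-K\delta-Kk_0^{-m})W .$$
With our order of choices and Lemma 1, this implies
$$V^+\le\rho^{2m}V-\alpha(\varepsilon|z|^2+W)$$
for some $\alpha>0$ independent of $L$ and $k_0$. This gives the first part of (26) at $k+1$, and also
$$\sum_{i=T_L}^k\frac{\varepsilon_i|z_i|^2+W_i}{\pi_i^2}\le K_L .$$

By (11) and $\pi\le\varepsilon\le K/k_0$, each increment in (25) is at most
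$$\frac K\pi\Big(\varepsilon|z|^2+\frac{|\Delta|^2}\varepsilon\Big)\le\frac K{k_0}\cdot\frac{\varepsilon|z|^2+W}{\pi^2}.$$
Their sum from $T_L$ to $k$ is at most $K_L/k_0\le\Lambda$, which gives the second part of (26) at $k+1$. So (26) holds for all $k\ge T_L$, and $\|A_k-A^*\|=O(\pi_k)$. $\square$
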